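# Tight bounds on the multi-path gain for joint delay-energy optimization in multi-hop D2D networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Gondzio and Kou optimize routing, bandwidth and power in device-to-device (D2D) networks after replacing the delay of the slowest path by an arc-based upper bound. That bound gives no credit for sending data along several paths at once. We determine how much of the optimum it can lose. For $K$ commodities, reciprocal links and shared bandwidth and power budgets, the worst-case ratio of the two optima is $\Theta(\log K)$ when only delay is minimized. It is $\Theta(\log^2K/\log\log K)$ whenever delay and energy both have positive weight. The upper bounds do not depend on the network size, channel gains or demands. They follow from a framework that rounds any multi-path solution to a single-path one. The lower bounds need only link-disjoint paths. For delay, the worst order is already attained on a square grid.

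## 1. Introduction

A D2D network can shorten a transfer by splitting it over parallel paths. The paths draw on one pool of spectrum, however, and the same resources could make a single path faster. It is therefore unclear how much splitting helps once resources are optimized too.

The question is raised by the joint routing and resource allocation (JRRA) model of Hu, Gondzio and Kou [1]. They start from the delay of a commodity's slowest path, and then optimize a surrogate that adds the commodity's transmission times over all links. On their 50 test instances, the two objectives almost always agree at the computed solutions.

Existing results do not tell us whether the two *optimal values* are close:

- The objectives agree at every single-path solution. Agreement at a computed point therefore leaves room for much better multi-path solutions.
- Comparisons at fixed rates overstate the loss, because a single-path design can concentrate its resources.
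- Rounding one commodity at a time can lose a factor $K$, because all commodities may rely on the same thinly spread bandwidth.

We call the ratio of the two optima the *multi-path gain*. Our contributions are as follows.

- We prove that the worst-case gain is $\Theta(\log K)$ for delay and $\Theta(\log^2K/\log\log K)$ for the delay-energy objective. To our knowledge, no bound on this ratio had been published.
- We prove a general rounding theorem. In electrical terms, the conductances of any network can be reallocated within the same budget so that $K$ given pairs have *single paths* of resistance $O(\log K)$ times their original *effective resistances*. A second additive cost is controlled at the same time.
- We determine both optimal delays on the $n\times n$ grid up to constants. They grow as $n^2\log^2n$ and $n^2\log n$.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 describes the rounding framework, which Section 5 analyzes. Section 6 treats the grid and Section 7 concludes. Proofs that are only sketched in the text are given in full in the appendices.

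## 2. Related works

### 2.1. Capacity assignment and network design

Allocating link rates to minimize delay goes back to Kleinrock's square-root rule [2]. For single-path routing, this rule leads to concave buy-at-bulk costs. Such costs are usually treated by tree embeddings [3, 4]. Here delay is quadratic in length, so an embedding's logarithmic distortion would be squared, and energy would not be controlled. Gholami and Hajiaghayi [5] recently obtained tight logarithmic bounds for nonuniform buy-at-bulk design. Their benchmark is a linear relaxation, whereas ours rewards splitting quadratically.

### 2.2. Effective resistance

Ghosh, Boyd and Saberi [6] allocate conductances to minimize effective resistance. The closest rounding result is that of Chan, Lau, Schild, Wong and Zhou [7]. They sample paths from an electrical flow to find a small subgraph of low effective resistance for one pair. We need a single path for each of many pairs that share a budget.

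### 2.3. Sources of the techniques

Our estimate of radii is a form of the Nash-Williams inequality [8], and our hubs are selected in the manner of Mettu and Plaxton [9]. The connectors combine the Thorup-Zwick emulator [10], sampled as by Huang and Pettie [11], with the greedy spanner [12]. We add line sizes that keep the delay within a constant factor, and a way to skip levels that limits the energy.

The lower bounds use the diamond graphs of Imase and Waxman [13]. They also use a path with alternating attachments, a device that appears in [5, 14]. The grid bound reflects the known fact that the exponent $1/2$ is critical for planar branched transport [15].

## 3. System model and problem formulation

Table 1 lists the main symbols. All implied constants are absolute.

**Table 1. Main notation**

| Symbol | Description |
|---|---|
| $K$, $M^k$ | Bound on the number of commodities; demand of commodity $k$ |
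| $B$, $P$ | Total bandwidth and power |
| $l_e$, $p_e$, $r_e$ | Bandwidth, power and rate of link $e$ |
| $y^k_\pi$, $x^k_e$ | Share of commodity $k$ on path $\pi$ and on link $e$ |
| $\alpha$ | Weight of delay |
| $\lambda_e$, $\varepsilon_e$ | Resource length and energy per bit |

### 3.1. Network and traffic model

Directed links come in opposite pairs. The two links of a pair have the same channel gain $h_e>0$, which is otherwise arbitrary. Commodity $k$ sends $M^k>0$ bits between two distinct connected nodes. Its routing is a probability distribution $y^k$ on simple paths, and $x_e^k=\sum_{\pi\ni e}y^k_\pi$.

### 3.2. Physical layer and resource model

Let $N_0$ be the noise density and put $a_e=N_0/h_e$. The rate is

$$r_e=l_e\log_2\Big(1+\frac{p_e}{a_el_e}\Big)\le\frac{p_e}{a_e\ln2}.\tag{1}$$

It is concave and homogeneous of degree one in $(l_e,p_e)$. The nonnegative resources satisfy

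$$\sum_e l_e\le B,\qquad \sum_e p_e\le P,\qquad p_{ij}l_{ji}=p_{ji}l_{ij}.\tag{2}$$

The last condition, *reciprocity*, says that two active opposite links use the same power density. The model of [1] has per-node power caps and does not impose reciprocity. Remarks 1 and 2 address these differences.

### 3.3. Problem formulation and multi-path gain

Define

$$T^{\rm path}_k=M^k\max_{\pi:\,y^k_\pi>0}\sum_{e\in\pi}\frac{x_e^k}{r_e},\qquad T^{\rm arc}_k=M^k\sum_e\frac{x_e^k}{r_e},\qquad E_k=M^k\sum_e x_e^k\frac{p_e}{r_e}.$$

Unused links contribute zero. The last two quantities are the surrogate delay and the energy of [1].

The path delay in [1, Section 3.3] has $y^k_\pi$ in place of $x^k_e$. It equals $T_k^{\rm path}$ when the commodity's paths are link-disjoint. For overlapping paths, it lets each path use a shared link at full rate. On a chain of $m$ four-cycles with unit rates, an equal split then gives delay $2m2^{-m}M^k$, although the source needs time $M^k/2$ to emit the data. We therefore charge each link for the commodity's whole share.

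Let $\mathcal J^{\rm path}$ and $\mathcal J^{\rm arc}$ be the infima of

$$\alpha\max_kT_k+(1-\alpha)\sum_kE_k$$

over all routings and all resources satisfying (2), for the two delays. Then $\mathcal J^{\rm path}\le\mathcal J^{\rm arc}$. The worst-case multi-path gain is

$$\Gamma_\alpha(K)=\sup\ \mathcal J^{\rm arc}/\mathcal J^{\rm path},$$

where the supremum is over instances with at most $K$ commodities.

## 4. Rounding framework

The framework sends each commodity through a sequence of hubs that become fewer and better provisioned.

### 4.1. Reduction to a weighted graph

Fix a feasible solution with finite $T=\max_kT_k^{\rm path}$. Delete links of rate zero. Merge opposite links into one undirected edge by adding their values of $l$, $p$, $r$ and $x^k$. By reciprocity, (1) still holds and the energy per bit is unchanged. Put

$$\lambda_e^2=\frac{l_e/B+p_e/P}{r_e},\qquad \varepsilon_e=\frac{p_e}{r_e},\qquad \operatorname{size}(r')=\sum_e\lambda_e^2r'_e.$$

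Then $\operatorname{size}(r)\le2$. Conversely, any rate vector $r'$ of size at most $1/2$ can be provided in both directions at once. Give each direction the resources $(r'_e/r_e)(l_e,p_e)$. This satisfies (2) and keeps the energy per bit equal to $\varepsilon_e$.

Before merging, we have

$$\sum_e\frac{(x^k_e)^2}{r_e}=\sum_\pi y^k_\pi\sum_{e\in\pi}\frac{x_e^k}{r_e}\le\frac T{M^k}.\tag{3}$$

Merging does not increase the left side, by Cauchy-Schwarz.

We therefore consider any undirected graph with $\lambda_e,r_e>0$ and $\varepsilon_e\ge0$. It has at most $K$ node pairs, where $K\ge2$. Each pair has a path distribution satisfying

$$\sum_e\frac{(x_e^k)^2}{r_e}\le\tau_k,\qquad \sum_e\varepsilon_ex^k_e\le\tau_k.\tag{4}$$

For a walk $W$, let $\lambda(W)$ and $\varepsilon(W)$ be the sums along it, called its length and energy. Set

$$L=\lceil\log_22K\rceil,\qquad N=2^L,\qquad Q=L^{1/20},\qquad \kappa=\log_23.$$

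Let $g$ be the least power of two with $g^2\ge L$. Rescale the lengths so that $\operatorname{size}(r)=N$.

### 4.2. Hub selection

View edge $e$ as a segment of length $\lambda_e$ with mass density $\lambda_er_e$. The total mass is $N$.

A *terminal* $s$ is one end of one pair, and we write $\tau$ for that pair's bound in (4). Among the pair's paths of positive probability, keep those of energy at most $2\tau$. Let $d$ be the least length of a kept path. For $0\le\rho\le d$, let $U_s(\rho)$ be the union of the initial segments of length $\rho$, starting at $s$, of the kept paths. For $j\ge0$, define

$$\rho_j(s)=\max\{\rho\le d:\ \operatorname{mass}U_s(\rho)\le2^j\},\qquad \sigma_j(s)=\frac{\rho_j(s)^2}{2^j}+\frac\tau L.$$

Call $s$ *active* at level $j$ if $\rho_j(s)<d$. In that case $U_s(\rho_j(s))$ has mass exactly $2^j$, by continuity, and $s$ is active at all lower levels. No terminal is active at a level $j\ge L$.

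Let $\mathcal T=\{1,Q^{-1},\dots,Q^{-20}\}$. The *type* of a number $\sigma\ge\tau/L$ is the largest $\theta\in\mathcal T$ with $\theta\tau\le\sigma$. If $\sigma=O(\tau)$, then

$$\theta\tau\le\sigma=O(Q\theta\tau).\tag{5}$$

Let $H_0$ consist of all terminals, and put $s_0=s$. For each $j\ge1$ and each $\theta$, scan the active terminals whose $\sigma_j$ has type $\theta$, in nondecreasing order of $\sigma_j$:

- If $U_s(\rho_j(s))$ meets the set of a terminal selected earlier in this scan, let $s_j$ be that terminal.
- Otherwise select $s$ and put $s_j=s$.

The terminals selected at level $j$ form the hub set $H_j$.

### 4.3. Lines and connectors

A *line of size $\beta$* along a path $W$ gives each edge $e$ of $W$ the rate $\beta/(\lambda(W)\lambda_e)$. This rate vector has size $\beta$. Its delay, meaning the sum of reciprocal rates, is $\lambda(W)^2/\beta$. A *route* is a concatenation of lines, and its delay and energy are the sums over those lines.

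A *connector* is a random family of lines built from node sets $Y,Z$ and a weight $w>0$. Define $I$ by $2^I=4g$, and put

$$c_i(W)=\frac{\lambda(W)^2}{3^i}+w\varepsilon(W),\qquad c_*(W)=\frac{\lambda(W)^2}{2^g}+\frac{w\varepsilon(W)}{3^I}.$$

Write $c_i(u,v)$ and $c_*(u,v)$ for the minima over walks from $u$ to $v$. Each line below follows a path that minimizes the cost used in its step. Pairs in different components are ignored.

1. Put $Y_0=Y$ and $\nu_i=2^{1-2^i-5i}$. For $i<I$, form $Y_{i+1}$ by keeping each node of $Y_i$ independently with probability $\nu_{i+1}/\nu_i$.
2. For $i<I$ and $u\in Y_i$, list $Y_i$ in order of $c_i(u,\cdot)$, with a fixed rule for ties. Join $u$ by a line of size $16^i$ to each listed node, up to and including the first one in $Y_{i+1}$. If there is none, use the whole list.
3. Scan the pairs of $Y_I$ in order of $c_*$. Join a pair by a line of size $2^{3g}$ unless at most $2g-1$ lines from this step already connect it.
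4. Join each node of $Z$ to a $c_*$-nearest node of $Y_I$, if there is one, by a line of size $2^g$.

### 4.4. Overall framework

**Algorithm 1 (Rounding to single paths).**

1. Select the hub sets $H_j$.
2. For each $0\le j<L$ and $\theta\in\mathcal T$, take the connector with $Y=H_j\cup H_{j+1}$, $Z=H_{j+g}$ and $w=2^j\theta/Q$. Choose an outcome of at most average total size, and multiply its line sizes by $2^j$.
3. Output the sum $r'$ of the rate vectors of all lines.

## 5. Theoretical analysis and tight guarantees

### 5.1. Guarantees for hubs and connectors

**Lemma 1 (Few and nearby hubs).** *For every terminal $s$ and level $j$:*

1. $\sum_{i\ge0}\rho_i(s)^2/2^i\le48\tau$.
2. $|H_j|\le21N/2^j$.
3. *If $s_j$ is defined, a walk with $\lambda^2\le4\cdot2^j\sigma_j(s)$ and $\varepsilon=O(Q\tau)$ joins $s$ to $s_j$.*

*Proof sketch.* A flow of small delay must spread over mass quickly, and disjoint sets of large mass are few. See Appendix A.1.

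**Lemma 2 (Connector dichotomy).** *Suppose $|Y|\le\min\{n,2^{g^2}\}$ and $|Z|\le2^{-g}n$. Then the connector has expected total size $O(n)$. For every outcome and all $u,v\in Y$ with $c_0(u,v)\le D$, at least one of the following holds.*

*(a) A route of delay $O(D)$ and energy $O(g^\kappa D/w)$ joins $u$ to $v$.*

*(b) Routes of delay $O(D)$ and energy $O(g^{\kappa+1}D/w)$ join $u$ to $v$, and also to every $y\in Z$ reachable from $u$ by a walk with $\lambda^2\le2^gD$ and $w\varepsilon\le D$.*

*Proof sketch.* Both endpoints climb the sets $Y_i$ until a line joins them. Squared lengths grow by a factor $9$ per step and line sizes by $16$, so the delays are summable. Case (b) arises when the climb reaches $Y_I$. See Appendix A.2.

### 5.2. Guarantee for the overall framework

**Theorem 1 (Rounding).** *Under (4), there are rates $r'$ with $\operatorname{size}(r')=O(L)\operatorname{size}(r)$, and a path $\pi_k$ for each pair, such that*

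$$\sum_{e\in\pi_k}\frac1{r'_e}=O(\tau_k),\qquad \varepsilon(\pi_k)=O(L^{1.9}\tau_k).$$

*Proof sketch.* Each terminal moves through its own hubs. Case (b) of Lemma 2 costs $g$ times more energy than case (a), but it allows $g$ levels to be skipped. This keeps the exponent of $L$ below $2$. See Appendix A.3.

The electrical statement in Section 1 follows by taking electrical flows and $\varepsilon=0$, and dividing $r'$ by $O(L)$.

### 5.3. The worst-case multi-path gain

**Proposition 1 (Lower bounds).** *We have $\Gamma_1(K)=\Omega(\log K)$, and $\Gamma_\alpha(K)=\Omega(\log^2K/\log\log K)$ for $0<\alpha<1$. Both bounds are witnessed by solutions in which each commodity uses link-disjoint paths.*

*Proof sketch.* In a diamond graph, one uniform allocation serves $\Theta(\log K)$ distance scales. Under the surrogate, each scale needs its own budget. Energy costs can further separate $\Theta(\log K/\log\log K)$ traffic classes within each edge, and the two factors multiply. See Appendix B.

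**Theorem 2 (Tight multi-path gain).** *As $K\to\infty$, uniformly in $\alpha$,*

$$\Gamma_1(K)=\Theta(\log K),\qquad \Gamma_\alpha(K)=\Theta\Big(\frac{\log^2K}{\log\log K}\Big)\quad(0<\alpha<1).$$

*The same holds when $\mathcal J^{\rm arc}$ is replaced by the optimum over single-path routings.*

*Proof.* By Proposition 1, it suffices to turn any solution with path delay $T$ and total energy $E$ into a sufficiently good single-path solution. Use Section 4.1 with $\tau_k=T/M^k$, as (3) allows.

For $\alpha=1$, apply Theorem 1 with zero energies. Dividing $r'$ by $O(L)$ makes it feasible, and the delay is then $O(L)T$.

For $0<\alpha<1$, put commodity $k$ in class $i\ge0$ if

$$Q^{-i-1}<\frac{E_k+E/K}{2E}\le Q^{-i}.$$

There are at most $1+L/\log_2Q=O(L/\log L)$ classes. Class $i$ satisfies (4) with the rescaled energies $\varepsilon_eTQ^i/(2E)$. Apply Theorem 1 to each class. In the original units,

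$$M^k\varepsilon(\pi_k)=O(L^{1.9}EQ^{-i})=O(L^{1.95})\,(E_k+E/K).$$

The total energy is therefore $O(L^{1.95})E$. Add the rate vectors of the classes and divide by $O(L^2/\log L)$ to restore feasibility. The energy is unchanged and the delay is $O(L^2/\log L)\,T$. Since $L^{1.95}=O(L^2/\log L)$, the claim follows. ∎

**Remark 1 (Per-node power caps).** The lower bounds hold in the model of [1] with general symmetric gains. Take as caps the node powers of our multi-path solutions. Appendix B uses only the total power of a competing solution, and does not assume that it is reciprocal.

With binding caps, no upper bound in terms of $K$ exists. Join one source to one destination through $m$ parallel relays, with unit caps. Let $a_e=1$ on the second hops, $a_e\to0$ on the first hops, and $B\to\infty$. For unit demand, (1) gives $T^{\rm arc}\ge\ln2$, while an equal split has $T^{\rm path}\to(\ln2)/m$. Theorem 2 does apply to a capped instance whenever pooling the caps leaves $\mathcal J^{\rm arc}$ unchanged.

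**Remark 2 (Reciprocity).** For $\alpha=1$, reciprocity is unnecessary. Treat opposite links as parallel edges, and add their resources after rounding. By concavity and homogeneity, the resulting rate is at least the sum of their rates.

For $\alpha<1$, any solution with spectral efficiencies $r_e/l_e\le\omega$ can be made reciprocal by setting $l_e=r_e$ and $p_e=a_er_e$ and then rescaling. By (1), this costs a factor of at most $\max\{\omega,1/\ln2\}$.

## 6. Case study: the square grid

The experiments of [1] use planar networks in which sources are far from their destinations. The simplest network of this kind already has the largest possible order of gain for delay.

**Theorem 3 (Grid scaling law).** *Consider the $n\times n$ grid with $n\ge4$, $a_e=a$ and $\alpha=1$. Each node is the source of one unit demand, whose destination is at least $n/2$ hops away. Put $R=B\log_2(1+P/(aB))$. Then*

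$$\mathcal J^{\rm arc}=\Theta\Big(\frac{n^2\log^2n}R\Big),\qquad \mathcal J^{\rm path}=\Theta\Big(\frac{n^2\log n}R\Big).$$

*Proof.* Equal allocation gives every link the same rate, which is at least $R/(4n^2)$. Route each commodity by its electrical flow. Along every used path, the sum of $x_e^k/r_e$ is the potential drop, which is the effective resistance. With unit conductances, any two nodes of the grid have effective resistance $O(\log n)$ [16]. Hence $\mathcal J^{\rm path}=O(n^2\log n/R)$.

Now take any solution with surrogate delay $T'$. Concavity and homogeneity give $\sum_er_e\le R$. By averaging, each commodity has a path with $\sum1/r_e\le T'$. If $f_e$ of these $n^2$ paths use link $e$, then Cauchy-Schwarz gives

$$n^2T'\ge\sum_e\frac{f_e}{r_e}\ge\frac1R\Big(\sum_e\sqrt{f_e}\Big)^2.$$

Let each path charge $1/t$ to its $t$-th link. The total charge is at least $n^2\ln(n/2)$. At most $2t^2$ sources lie within $t-1$ hops of a given node, so the $i$-th largest charge on a link is at most $\sqrt{2/i}$. Link $e$ therefore receives at most $\sqrt{8f_e}$. It follows that

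$$T'\ge\frac{n^2\ln^2(n/2)}{8R}.$$

The two remaining bounds follow from $\mathcal J^{\rm arc}=O(\log n)\,\mathcal J^{\rm path}$, which is Theorem 2. ∎

## 7. Conclusion

With shared resources and reciprocal links, the arc-based surrogate can lose an unbounded factor, but only a polylogarithmic one in the number of commodities. The exact order is $\log K$ for delay and $\log^2K/\log\log K$ once energy is included. Single-path routing with reallocated resources always comes within these factors.

We have not optimized the constants, so the results do not predict the gain on small instances. The lower bound with energy uses widely varying gains and demands. Whether its order can be attained under planar path loss remains open.

## Appendix A. Theoretical proofs for the rounding framework

### A.1. Proof of Lemma 1

**1) Radii.** By Markov's inequality, the kept paths have probability at least $1/2$. Condition on them. The new edge marginals satisfy $\bar x_e\le2x_e$, so $\sum_e\bar x_e^2/r_e\le4\tau$.

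Put $\rho_{-1}=0$ and $\Delta_j=\rho_j-\rho_{j-1}$. Let $f_j(z)$ be the probability that the random path passes the point $z$ at an arc length from $s$ in $(\rho_{j-1},\rho_j]$. Then $\int f_j=\Delta_j$, and $f_j$ is supported on $U_s(\rho_j)$. Writing $\mu$ for the mass density, Cauchy-Schwarz gives

$$\Delta_j^2\le2^j\int f_j^2/\mu.$$

In the interior of edge $e$ we have $\sum_jf_j\le\bar x_e$ and $\mu=\lambda_er_e$. Hence

$$\sum_j\frac{\Delta_j^2}{2^j}\le\sum_e\frac{\bar x_e^2}{r_e}\le4\tau.$$

The sequence $\rho_j2^{-j/2}$ is the convolution of $\Delta_j2^{-j/2}$ with $2^{-j/2}$. Young's inequality and $(1-2^{-1/2})^{-2}<12$ prove part 1. In particular, $\sigma_j(s)\le49\tau$.

**2) Number of hubs.** For each of the 21 types, the selected sets are disjoint and have mass $2^j$. Also $|H_0|\le N$.

**3) Walks to hubs.** Suppose $s'=s_j\ne s$, and let $\tau'$ be its bound in (4). The two terminals have the same type $\theta$, and $\sigma_j(s')\le\sigma_j(s)$. Both radii are thus at most $\sqrt{2^j\sigma_j(s)}$. By (5), $\tau'\le\sigma_j(s)/\theta=O(Q\tau)$.

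An initial segment from $s$ meets one from $s'$. Their union contains a path from $s$ to $s'$, which consists of whole edges. Its length is at most the sum of the radii, and its energy is at most $2\tau+2\tau'$. ∎

### A.2. Proof of Lemma 2

**1) Size.** Given $Y_i$, each node builds at most $\nu_i/\nu_{i+1}$ lines in expectation in step 2. The expected size of step 2 is therefore at most

$$\sum_in\frac{\nu_i^2}{\nu_{i+1}}16^i=\sum_in2^{6-i}\le128n.$$

The graph formed on $Y_I$ in step 3 has girth greater than $2g$. By the standard girth bound (see [12]), it has at most $|Y_I|^{1+1/g}+|Y_I|\le2^{g+1}|Y_I|$ edges. Since $\nu_I\le2^{-4g}$, step 3 has expected size at most $2n$. Step 4 has size at most $n$.

**2) Climbing.** Start from $u_0=u$ and $v_0=v$. We maintain $u_i,v_i\in Y_i$ and $c_i(u_i,v_i)\le3^iD$. For $i<I$, stop if the two nodes coincide or if step 2 joined them at index $i$.

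Otherwise each of their lists ended before reaching the other node. The lists therefore end at nodes $u_{i+1},v_{i+1}\in Y_{i+1}$, reached by lines of $c_i$-cost at most $3^iD$. Since $(\lambda_1+\lambda_2+\lambda_3)^2\le3(\lambda_1^2+\lambda_2^2+\lambda_3^2)$,

$$c_{i+1}(u_{i+1},v_{i+1})\le c_i(u_{i+1},u_i)+c_i(u_i,v_i)+c_i(v_i,v_{i+1})\le3^{i+1}D.$$

Every line used at index $i$ has $\lambda^2\le9^iD$, delay at most $(9/16)^iD$ and energy at most $3^iD/w$. Since $3^I=9g^\kappa$, these lines have total delay $O(D)$ and total energy $O(g^\kappa D/w)$. If the process stops before index $I$, case (a) holds.

**3) The top set.** Suppose the process reaches index $I$. We have $9^I=O(2^g)$. Both the climb from $u$ to $u_I$ and a $c_I$-optimal walk from $u_I$ to $v_I$ have $\lambda^2\le9^ID$ and $w\varepsilon\le3^ID$. Thus $c_*(u,u_I)$ and $c_*(u_I,v_I)$ are $O(D)$.

Step 3 connects any $z,z'\in Y_I$ with $c_*(z,z')=O(D)$ by fewer than $2g$ lines, each of $c_*$-cost $O(D)$. This route has delay $O(g2^gD/2^{3g})=O(D)$ and energy $O(g3^ID/w)$. Applying this to $u_I,v_I$ completes the route from $u$ to $v$.

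Let $y\in Z$ be as in (b), so that $c_*(y,u)\le2D$. The $c_*$-cost of a concatenation of two walks is at most twice the sum of their costs. Hence $c_*(y,u_I)=O(D)$. The line built from $y$ in step 4 therefore ends at some $z\in Y_I$ with $c_*(y,z)=O(D)$. It has delay $O(D)$ and energy $O(3^ID/w)$. Finally $c_*(u_I,z)=O(D)$, so step 3 supplies the rest of the route. ∎

### A.3. Proof of Theorem 1

**1) Size.** There are at most $2^L\le2^{g^2}$ terminals. By Lemma 1, Lemma 2 applies at level $j$ with $n=42N/2^j$. After scaling, each of the $21L$ connectors has size $O(N)$, and its delays are divided by $2^j$.

**2) Moving between hubs.** Fix a pair with terminals $s,t$ and bound $\tau$. Let $j^*$ be the largest level at which both are active, or $0$ if there is none. Then $j^*<L$. One of the two terminals has $\rho_{j^*+1}=d$, so Lemma 1 gives $d^2=O(2^{j^*}\tau)$.

Suppose the route from $s$ has reached $s_j$, with $j<j^*$. Put

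$$\bar\sigma_j=\sigma_j(s)+\sigma_{j+1}(s)+\sigma_{j+g}(s).$$

Let $\theta$ be its type, and use the connector indexed by $(j,\theta)$.

By Lemma 1, a walk through $s$ joins $s_j$ to $s_{j+1}$ with $\lambda^2=O(2^j\bar\sigma_j)$. If $j+g\le j^*$, another joins $s_j$ to $s_{j+g}$ with $\lambda^2=O(2^{j+g}\bar\sigma_j)$. Both have $w\varepsilon=O(2^j\theta\tau)=O(2^j\bar\sigma_j)$. Lemma 2 therefore applies with $D=O(2^j\bar\sigma_j)$, and (5) gives $D/w=O(Q^2\tau)$.

If case (a) holds, move to $s_{j+1}$. Otherwise move to $s_{j+g}$ when $j+g\le j^*$, and to $s_{j+1}$ when $j+g>j^*$.

**3) Totals.** Each move has delay $O(\bar\sigma_j)$, and $\sum_{j<L}\bar\sigma_j=O(\tau)$ by Lemma 1. There are at most $L\le g^2$ moves of kind (a), and at most $L/g+g\le2g$ of kind (b). The energy needed to reach $s_{j^*}$ is thus

$$O(g^{2+\kappa}Q^2\tau)=O(L^{1.1+\kappa/2}\tau)=O(L^{1.9}\tau),$$

because $\kappa<1.6$. The same bounds hold for $t$.

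Finally, a walk through $s$, a shortest kept path and $t$ joins $s_{j^*}$ to $t_{j^*}$. It has $\lambda^2=O(2^{j^*}\tau)$ and $\varepsilon=O(Q\tau)$. The connector $(j^*,1)$ therefore joins these two hubs with delay $O(\tau)$ and energy $O(g^{\kappa+1}Q\tau)$.

The rates $r'$ dominate those of every line. Concatenating the routes and deleting cycles gives $\pi_k$. ∎

## Appendix B. Theoretical proofs for the lower bounds

### B.1. Preliminaries

**Lemma 3 (Counting across scales).** *Let $z_1,z_2,\dots$ be finitely many nonnegative numbers. Suppose that, for each $j$, at least $n_j>0$ of them are at least $\gamma_j$, and that any two $n_j$ differ by a factor of at least $2$. Then $\sum_iz_i\ge\frac12\sum_jn_j\gamma_j$.*

*Proof.* Sort the numbers in nonincreasing order, and integrate $z_{\lceil u\rceil}$ over the disjoint intervals $(n_j/2,n_j]$. ∎

The diamond graph $\mathcal D_0$ is one oriented edge. To form $\mathcal D_j$, replace each edge of $\mathcal D_{j-1}$ by two oriented two-edge paths. The $4^j/2$ new nodes have *level* $j$. The orientation only names a forward direction, and links exist in both directions.

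Fix $m$ and a node $s$ of level $j$, where $1\le j\le m$. Let $t(s)$ be its successor in $\mathcal D_j$. The two edges of $\mathcal D_j$ at $s$ expand into two copies of $\mathcal D_{m-j}$ in $\mathcal D_m$, which form the *region* of $s$. The construction gives three facts:

- Regions of distinct nodes of one level are edge-disjoint.
- There are $2^{m-j}$ edge-disjoint forward paths from $s$ to $t(s)$, each with $2^{m-j}$ edges.
- Every path from $s$ to $t(s)$ begins with $2^{m-j}$ edges in the region of $s$.

### B.2. Proof of Proposition 1 for $\alpha=1$

On $\mathcal D_m$, take $a_e=1$ and $B=P=4^m$, with a unit demand for every pair $(s,t(s))$. There are fewer than $4^m$ commodities. Give each forward link $l_e=p_e=1$, so that $r_e=1$. Equal splits over the disjoint paths have delay $1$.

Consider any solution with surrogate delay $T'$. Each commodity has a path with $\sum1/r_e\le T'$. At level $j$, at least half of the first $2^{m-j}$ links of this path have rate at least $2^{m-j-1}/T'$. This gives $2^{m+j-2}$ distinct links of at least that rate. By (1) and Lemma 3,

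$$\frac{4^m}{\ln2}\ge\sum_er_e\ge\frac{m4^m}{16T'}.$$

Hence $T'\ge m/24$. Take $m=\lfloor\log_4K\rfloor$. ∎

### B.3. Proof of Proposition 1 for $0<\alpha<1$

**1) The instance.** For large $m$, put

$$q=72m^4+1,\qquad C=\lfloor m/\log_2q\rfloor,\qquad A=q^{3C},\qquad b_i=A/q^i\quad(1\le i\le C).$$

Replace each edge $uv$ of $\mathcal D_m$ by a *ladder*. It contains a new path, the *wire*, with nodes $0,\dots,A$ and $a_e=1$. Each wire node divisible by $b_C$ is joined by a *spoke* to $u$ if the node is even, and to $v$ if it is odd. The *rank* of the spoke is the least $i\ge1$ such that $b_i$ divides the node. A spoke of rank $i$ has $a_e=Aq^i$. Set $B=P=3A4^m$.

For each $i\le C$ and each node $s$ of level $j$, create a *group* of $q^{3(C-i)}2^{m-j}$ commodities from $s$ to $t(s)$, each of demand $q^{2i}$. The group's total demand is $A2^{m-j}/q^i$. There are at most $A4^m\le32^m$ commodities in all.

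**2) A multi-path solution.** Activate the wire in increasing order, together with the spokes out of $u$ and into $v$. Use $l_e=r_e$ and $p_e=a_er_e$, with rate $1$ on the wire and $1/b_C=q^{-2C}$ on spokes. A ladder has $q^C+1$ spokes, so it uses at most $3A$ of each resource.

For each $i$, a ladder contains the $(q^i+1)/2$ link-disjoint crossings

$$u\to2\xi b_i\to\dots\to(2\xi+1)b_i\to v,\qquad 0\le\xi\le(q^i-1)/2.$$

Each has $\sum1/r_e\le3b_i$ and energy per bit at most $3Aq^i$. Combining these with the diamond paths gives each commodity $2^{m-j}(q^i+1)/2$ link-disjoint paths. Under equal splits, each delay is at most $6A$, and each group uses energy at most $3A^24^{m-j}$. The maximum delay and total energy are thus at most

$$T_0=6A,\qquad E_0=\tfrac32CmA^24^m.$$

Multiplying all $a_e$, all $p_e$ and $P$ by one factor scales the energies and preserves the rates. Choose the factor so that $T_0$ and $E_0$ contribute equally to the objective, and continue to measure power and energy in the old units. Then $\mathcal J^{\rm path}\le2\alpha T_0$.

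Suppose a solution has surrogate cost $2\gamma\alpha T_0$. We show that $\gamma\ge Cm/30720$, and may assume $\gamma\le m^2$. Its delay and energy satisfy $T'\le2\gamma T_0$ and $E'\le2\gamma E_0$.

**3) Many fast crossings.** Average the routings within each group. Some simple path has both $\sum1/r_e$ and its energy per bit at most twice their means. In particular, it has $\sum1/r_e\le2T'/q^{2i}$. Mark its first $2^{m-j}$ ladder crossings. For fixed $(i,j)$, there are $2^{m+j-1}$ marked crossings, and they lie in distinct ladders.

Call a marked crossing *expensive* if it uses a spoke of rank greater than $i$. By (1), it then costs at least $Aq^{i+1}\ln2$ per bit. For fixed $(i,j)$, the number of expensive crossings is therefore at most

$$\frac{2E'}{A^22^{m-j}q\ln2}\le\frac{6m^42^{m+j}}{q\ln2}\le2^{m+j-3}.$$

This is a quarter of the marked crossings. By Markov's inequality on each path, at most another quarter have $\sum1/r_e>8T'/(q^{2i}2^{m-j})$.

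For a ladder $F$, let $\delta_i(F)$ be the least value of $\sum1/r_e$ over crossings, in either direction, whose spokes have rank at most $i$. For each $j$, we have found $2^{m+j-2}$ ladders with $1/\delta_i(F)\ge q^{2i}2^{m-j}/(8T')$. Lemma 3 gives

$$\sum_F\frac1{\delta_i(F)}\ge\frac{m4^mq^{2i}}{64T'}.\tag{6}$$

**4) Summing over ranks.** A crossing with spokes of rank at most $i$ runs between an even and an odd multiple of $b_i$. It therefore uses at least $b_i$ wire links. In an optimal such crossing, at least $b_i/2$ of them have rate at least $b_i/(2\delta_i(F))$.

By Lemma 3, the wire links of $F$ have total rate at least $\sum_ib_i^2/(8\delta_i(F))$. Summing over $F$ and using (6) and (1), we obtain

$$\frac{CmA^24^m}{512T'}\le\frac P{\ln2}\le5A4^m.$$

Thus $12\gamma A\ge T'\ge CmA/2560$, and so $\gamma\ge Cm/30720=\Omega(m^2/\log m)$. Take $m=\lfloor\log_{32}K\rfloor$. ∎
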